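# Calibrated Teacher Windows: Polynomial-Time Learning of Linear Handoff Rules from Censored Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a learner gain when a teacher marks a window of handoff steps instead of one step? We show that the gain can be computational. We study rules that transfer an episode to a stronger agent when a nonnegative weighted sum of accumulated diagnostics reaches a threshold that is linear in task features. A teacher is *calibrated* for a target rule if its chances of placing the window wholly too early, and wholly too late, do not vary with the episode. The windows may otherwise be adversarial. For every calibrated teacher and every trajectory distribution, we find in polynomial time a rule that hits the windows as often as the target does, up to $\varepsilon$. No margin, ignorability, or curvature condition is needed. With $p$ parameters, corrupting a fraction $\rho$ of the records adds $O(p\rho)$ error. For one calibrated teacher, the windows yield the target step in polynomial time, while their unbiased midpoints force statistical-query complexity $p^{\Omega(\log(1/\varepsilon))}$. For a fixed horizon and a teacher given by a known confusion matrix, we obtain a dichotomy: efficient statistical-query learning is possible exactly when no row is a mixture of the other rows.

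## 1 Introduction

An agent built on a small language model can begin a task and pass it to a larger model once signs of trouble accumulate. The moment of transfer has to be learned, and measuring it directly means executing each candidate handoff (Matos et al., 2026). TACIT-Switch (Lei & Huang, 2026) avoids those executions. An offline teacher reads a finished trajectory and marks a window of plausible steps. A censored likelihood then fits a threshold on a learned cumulative-risk score.

That work leaves two questions open. The first is whether a good rule can be found efficiently. Its theorem is local and assumes curvature around the target. Its likelihood is also only a working model, because a teacher with hindsight need not coarsen ignorably. The second question is whether windows are better than points. In its one direct comparison, they solved 151 and 150 of 274 tasks. Related work analyzes plug-in escalation from labeled trajectories (Shaikh, 2026) and fits likelihood models to imprecise timestamps (Adams & Marlin, 2017). We know of no global, polynomial-time guarantee for windows that can miss in arbitrary ways.

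The difficulty is that even one checkpoint poses a halfspace learning problem. Halfspaces are learnable without a margin when labels flip at a constant rate (Cohen, 1997; Blum et al., 1998). If the rate varies with the input, one can match its upper bound (Diakonikolas et al., 2019), but matching the target's error is hard for statistical queries (Chen et al., 2020). With several labels, the standard remedy is to invert the confusion matrix (Patrini et al., 2017). Multiclass linear classification can be hard when that matrix is singular (Diakonikolas et al., 2025). For timing labels, the matrix may be unknown, singular, or different on every episode.

We show that two constant miss probabilities can replace this matrix (Theorem 1). The same algorithm handles a teacher with an unknown lag and accurate error bars (Theorem 2). We then determine which confusion matrices permit efficient learning at a fixed horizon (Theorem 3), and deduce a separation between windows and their midpoints (Corollary 4). Annotator confidence has been used before to correct input-dependent noise (Berthon et al., 2021). Here we prove that it changes the complexity of learning.

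The algorithm uses the interpolated point at which the *current* rule crosses its threshold. Because risk cannot fall, knowing whether the rule is early or late tells us on which side of the target boundary this point lies. We amplify the resulting signal by changing coordinates. Cutting planes and rescaling come from earlier work (Cohen, 1997; Forster, 2002; Dunagan & Vempala, 2008; Diakonikolas et al., 2021), and our potential is a regularized form of Tyler's (1987). The new steps are the interpolated cut and a rescaling driven by *signed* weights, which the teacher's miss rate supplies. Our lower bound adapts the mixture-of-rows obstruction of Diakonikolas et al. (2025), including their use of nearly coincident classes, to nonnegative cumulative scores.

## 2 Problem Formulation and Calibrated Supervision

### 2.1 Permanent handoff with a linear threshold

An episode $\omega$ consists of task features $x$, whose first coordinate is 1, and nonnegative diagnostic vectors $u(0),\dots,u(H-1)$ from a run of the cheap agent. Shorter runs are padded with zeros. For $\theta=(w,\beta)\in\mathbb R^p$ with $w\ge0$, define

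$$
R_w(t)=\sum_{r\le t}w^\top u(r),\qquad
\tau_\theta=\min\{t<H:R_w(t)\ge\beta^\top x\}.
\tag{1}
$$

We set $\tau_\theta=H$ when there is no handoff. With $Z_t=(\sum_{r\le t}u(r),-x)$, the crossing condition is $\theta^\top Z_t\ge0$.

Inputs have finite precision: the entries of $Z_t$ are integers of absolute value at most $2^B$. Running times will be polynomial in $B$, so exponentially small margins are allowed. The law of $\omega$ is arbitrary. When tasks fall into finitely many types, indicator features make (1) include every rule deployed by TACIT-Switch.

### 2.2 Calibrated teacher windows

The teacher reads the whole episode and returns integers $L\le U$, which may lie outside $\{0,\dots,H\}$. We measure a rule by

$$
\operatorname{Miss}(\theta)=\mathbb P(\tau_\theta\notin[L,U]).
$$

Fix a target $\theta^\star$ of the form (1), and write $\tau^\star=\tau_{\theta^\star}$. The teacher's *calibration error* is

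$$
\Delta=\min_{a,b\in[0,1]}
\mathbb E\Big[\big|\mathbb P(U<\tau^\star\mid\omega)-a\big|
+\big|\mathbb P(L>\tau^\star\mid\omega)-b\big|\Big].
\tag{2}
$$

The teacher is *calibrated* if $\Delta=0$. Equivalently, a three-sided coin, independent of the episode, decides whether the window is early, correct, or late. An adversary who knows the episode and the target may then choose any window of that kind. The coarsening need not be ignorable, and most windows may be wrong.

## 3 Learning from Calibrated Windows: Estimation and Deployment

### 3.1 Cutting at the fitted crossing

For a proposed step $s$, consider

$$
\begin{aligned}
D(s)&=\tfrac12\big[(\mathbb I\{U<s\}-a)-(\mathbb I\{L>s\}-b)\big],\\
V(s)&=\tfrac12\big[(\mathbb I\{U<s\}-a)+(\mathbb I\{L>s\}-b)\big].
\end{aligned}
\tag{3}
$$

Under calibration, the conditional mean of $D(s)$ is nonnegative when $s$ is late, nonpositive when $s$ is early, and zero at $\tau^\star$. The mean of $V(\tau_\theta)$ is half the excess miss rate.

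Suppose the current rule crosses at $s$. Let $Y$ be the point between $Z_{s-1}$ and $Z_s$ with $\theta^\top Y=0$. If $s$ is late, both endpoints lie on the positive side of the target boundary. If $s$ is early, both lie on the negative side. Hence $\mathbb E[D(s)Y]$ defines a cutting plane through $\theta$ that keeps the target.

This signal may be exponentially smaller than its sampling noise. We use $V$ to search for coordinates in which it is large. If the search fails, the excess miss rate must already be small. Appendix A gives the algorithm.

### 3.2 Global guarantee

We observe $n$ independent records. An adversary may inspect them and replace at most $\rho n$ by arbitrary records of the same format. For $\delta\in(0,1)$, put

$$
\varepsilon_n=\sqrt{\frac{p^2\log(2H)+\log(1/\delta)}{n}}.
$$

Throughout, $C$ denotes a universal constant.

**Theorem 1 (Global learning from teacher windows).** There is an algorithm that runs in time $\operatorname{poly}(n,p,H,B)$ and returns a rule of the form (1) with the following property. For every law of the records and every target $\theta^\star$, with probability at least $1-\delta$,

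$$
\operatorname{Miss}(\widehat\theta)\le\operatorname{Miss}(\theta^\star)+Cp\,(\varepsilon_n+\rho+\Delta).
\tag{4}
$$

The algorithm is not given $a$, $b$, $\rho$, or $\Delta$.

Thus, for a calibrated teacher and clean records, $O(p^4\log(2H)/\varepsilon^2)$ windows give excess miss rate $\varepsilon$ at fixed confidence. This number does not depend on the window widths or on $B$.

### 3.3 Teachers with an unknown lag

A window can also be read as an estimate $T$ with a squared error bar $W$. Suppose that $|T|\le2H$, that $0\le W\le4H^2$, and that for unknown constants $c_1,c_2$,

$$
\mathbb E[T\mid\omega]=\tau^\star+c_1,\qquad
\operatorname{Var}(T\mid\omega)=\mathbb E[W\mid\omega]+c_2.
\tag{5}
$$

**Theorem 2 (Recovery up to a common shift).** Under (5), an algorithm running in time $\operatorname{poly}(n,p,H,B)$ returns a rule of the form (1) such that, with probability at least $1-\delta$,

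$$
\operatorname{Var}(\tau_{\widehat\theta}-\tau^\star)\le CH^2p\,(\varepsilon_n+\rho).
$$

If this variance is at most $\varepsilon$, Chebyshev's inequality shows that $\tau_{\widehat\theta}-\tau^\star$ equals one fixed integer with probability at least $1-4\varepsilon$. The shift is not identifiable in general, as rules that simply count steps show.

Condition (5) covers two conditionally independent marks with constant biases: take $T=(T_1+T_2)/2$ and $W=(T_1-T_2)^2/4$. With $W=0$, it covers every unknown lag distribution on $[-H,H]$ that is independent of the episode.

Even in this last case, matrix inversion can require exponentially large weights. Let the lag be $\operatorname{Bin}(H,1/2)$, and mix the label laws for $\tau^\star=j$ with signed weights $(-1)^j\binom Hj2^{-H}$. The mixture has generating function $((1-z^2)/4)^H$, whose coefficients have total absolute value $2^{-H}$. Any unbiased estimator $f(T)$ of $(-1)^{\tau^\star}$ therefore has $\max|f|\ge2^H$.

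### 3.4 Online handoff

The fitted rule needs only a running sum at deployment. Suppose that, on every episode, the window covers $\tau^\star$ with probability at least $c>0$ higher than it covers any other step. Then

$$
\mathbb P(\tau_{\widehat\theta}\ne\tau^\star)\le
\frac{\operatorname{Miss}(\widehat\theta)-\operatorname{Miss}(\theta^\star)}{c}.
\tag{6}
$$

On the same episode distribution, the right side also bounds the difference between the success rates of the two rules.

## 4 Computational Limits of Timing Supervision

A *statistical-query* (SQ) learner (Kearns, 1998) submits functions of one record with values in $[-1,1]$. It receives their expectations up to an adversarial error, called the tolerance, and must succeed with probability at least $2/3$. Our algorithms can be run in this model. Our lower bounds allow the output to be any function of the whole episode.

### 4.1 Which teachers permit efficient learning

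Fix $H$ and a finite set of labels, such as steps or windows. Suppose the label of an episode is drawn from $K_{\tau^\star}$, where $K_0,\dots,K_H$ are the rows of a known rational confusion matrix. The goal is to predict $\tau^\star$ with error probability at most $\varepsilon$, for every target (1) and every episode law.

**Theorem 3 (Dichotomy for confusion matrices).**

**(a)** Suppose no row is a convex combination of the other rows. Then an SQ algorithm achieves the goal with a rule of the form (1). Its running time and inverse tolerance are polynomial in $p$, $B$, and $1/\varepsilon$. The polynomial depends on $H$ and $K$.

**(b)** Otherwise, let $m$ be sufficiently large and let $10\le k\le\sqrt m$ be an integer. An SQ learner that reaches $\varepsilon=4^{-k}$ with tolerance $m^{-k/10}$ needs at least $m^{k/10}$ queries. This holds with $p=m+2$, a constant threshold, and $B=O(k\log m)$.

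Invertibility is therefore not the dividing line. Part (a) applies, for example, to a matrix of rank three whose rows are the vertices of a polygon.

### 4.2 Windows versus their midpoints

Let $H=8$, and let the teacher draw $T=\tau^\star+\xi$ as in Table 1. The decision to widen the window is independent of $\xi$.

**Table 1.** A teacher that sometimes widens its window when it is less precise.

| Target | Law of $\xi$ | Reported window |
|---|---|---|
| $\tau^\star\ne4$ | $(1,4,6,4,1)/16$ on $-2,\dots,2$ | $[T,T]$ |
| $\tau^\star=4$ | $(1,4,7,8,7,4,1)/32$ on $-3,\dots,3$ | $[T-1,T+1]$ with probability $2/7$, otherwise $[T,T]$ |

**Corollary 4 (Separation of windows from points).** From this teacher's windows, a rule with $\mathbb P(\tau_{\widehat\theta}\ne\tau^\star)\le\varepsilon$ can be learned in time $\operatorname{poly}(p,B,1/\varepsilon)$. From the midpoints alone, the lower bound of Theorem 3(b) applies.

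*Proof.* Each one-sided miss probability is $5/16$ in the first row. In the second row it is $\frac57\cdot\frac{12}{32}+\frac27\cdot\frac5{32}=\frac5{16}$. Hence $\Delta=0$. The target is covered with probability $84/224$, and any other step with probability at most $73/224$. Theorem 1 and (6) give the first claim. The midpoint laws satisfy $K_4=(K_3+K_5)/2$, which gives the second. ∎

The midpoint error is symmetric, strictly unimodal, and at most three steps. Least squares over the class (1) would therefore succeed with polynomially many midpoints. What is lost with the width is computational tractability in the SQ model.

### 4.3 Scores that can fall

Lei and Huang list the monotonicity of their score as a limitation. It cannot simply be dropped from Theorem 1.

**Proposition 5 (Signed diagnostics).** Allow negative diagnostics, and take $H=m$, $p=m^2+2$, and $B=O(\log m)$. Even if every window contains $\tau^\star$, an SQ learner with tolerance $2^{-m/3}$ needs $\Omega(2^{m/3})$ queries to reach miss rate $1/3$.

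Appendix B proves Theorem 3 and Proposition 5.

## 5 Conclusion and Limitations

A calibrated window gives the learner both a direction of error and a miss rate to aim for. Together with a score that cannot fall, these make global learning possible in polynomial time. An unbiased point of varying precision gives the direction alone, and for SQ learners this is not enough.

Calibration is required conditionally on the episode. Merely conservative windows are covered only through $\Delta$, which is multiplied by $p$. Our target is deterministic and its threshold is linear, so we do not fit the log-normal threshold model of TACIT-Switch. The lower bounds are worst-case SQ bounds, and the one for midpoints is superpolynomial only as $\varepsilon\to0$. We report no experiments. Finally, recovering the teacher's target does not show that this target is the best time to hand off.

## Appendix A: Algorithm and Finite-Sample Theory

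### A.1 Separated target and timing statistics

All upper bounds follow from one proposition. We write $|\cdot|$ for the Euclidean norm and take $\operatorname{sign}(0)=0$.

**Assumption 1 (Single crossing and a direction statistic).** The integer vectors $Z_0,\dots,Z_{H-1}$ and the step $\tau^\star$ are functions of $\omega$.

(i) The entries of each $Z_t$ and of some $\theta^\circ\in\mathbb R^p$ are at most $2^B$ in absolute value. The coordinates of $\theta^\circ$ in a known set $\mathcal N$ are nonnegative. Moreover, $\theta^{\circ\top}Z_t\le-\frac12$ for $t<\tau^\star$ and $\theta^{\circ\top}Z_t\ge\frac12$ for $t\ge\tau^\star$.

(ii) There are functions $\bar D(s),\bar V(s)\in[-1,1]$ of $(s,\omega)$ such that

$$
\bar D(\tau^\star)=0,\qquad
|\bar V(s)|\le\operatorname{sign}(s-\tau^\star)\,\bar D(s)\quad(0\le s\le H).
$$

Every target (1) satisfies (i) after $B$ is increased to $O(p(B+\log p))$. To see this, require $w\ge0$. For each integer vector $z\in[-2^B,2^B]^p$, also require $\theta^\top z\ge0$ if $\theta^{\star\top}z\ge0$, and $\theta^\top z\le-1$ otherwise. A multiple of $\theta^\star$ solves this finite system. By Cramer's rule and clearing denominators, it has an integer solution of the stated length. Lower the intercept of that solution by $\frac12$. Since risk is nondecreasing, the result satisfies (i), with $\mathcal N$ the coordinates of $w$.

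Put $q=p+1$ and $\bar\theta=(\theta,1)$. Extend the trajectory by

$$
\bar Z_{-1}=(0,-1),\qquad \bar Z_t=(Z_t,0)\ \ (0\le t<H),\qquad \bar Z_H=(0,1).
$$

For any $\theta\in\mathbb R^p$, let $h_t=\bar\theta^\top\bar Z_t$, and let $s=\tau_\theta$ be the first $t$ with $h_t\ge0$. Define

$$
Y=\frac{h_s\bar Z_{s-1}-h_{s-1}\bar Z_s}{h_s-h_{s-1}}.
$$

This is a convex combination of $\bar Z_{s-1}$ and $\bar Z_s$, and $\bar\theta^\top Y=0$.

Let $\gamma=2^{-B}/(8q)$. For an invertible $q\times q$ matrix $A$, set

$$
\nu_A^2=|AY|^2+\gamma^2\|A\|_F^2,\qquad
\Sigma_A=\frac{A(YY^\top+\gamma^2I)A^\top}{\nu_A^2}.
$$

The matrix $\Sigma_A$ is positive semidefinite with trace one. The algorithm queries

$$
g(\theta,A)=\mathbb E\big[\bar D(\tau_\theta)\,AY/\nu_A\big],\qquad
M(\theta,A)=\mathbb E\big[\bar V(\tau_\theta)\,\Sigma_A\big].
$$

Given an accuracy $\eta\in\{1,\frac12,\frac14,\dots\}$, put $\Lambda=\log(1+q4^B/\gamma^2)$ and $J=\lceil\Lambda/\eta^2\rceil$.

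**Algorithm 1 (Rescaled crossing cuts).** Run the central-cut ellipsoid method in $\mathbb R^p$ from the ball of radius $p2^{B+1}$. At each center $\theta$:

1. If $\theta_j<0$ for some $j\in\mathcal N$, keep $\{\theta':\theta'_j\ge\theta_j\}$ and go to the next center.
2. Set $A=I$ and repeat the following $J$ times.
   - Obtain an estimate $\widehat g$ of $g(\theta,A)$ and a symmetric estimate $\widehat M$ of $M(\theta,A)$.
   - If $\widehat M\succ3\eta I$, project $\widehat g$ onto the orthogonal complement of $A^{-\top}\bar\theta$. Keep $\{\theta':\widehat g^\top A^{-\top}\bar\theta'\ge0\}$ and go to the next center.
   - Otherwise find $v\ne0$ with $v^\top\widehat Mv\le3\eta|v|^2$, and replace $A$ by $(I+\eta vv^\top/|v|^2)A$.
3. If no cut was made, return $\theta$.

**Proposition 6.** Under Assumption 1, suppose all estimates satisfy $|\widehat g-g|\le\eta$ and $\|\widehat M-M\|_{\rm op}\le\eta$, with entries of $O(\log(q/\eta))$ bits. Then Algorithm 1 returns a vector $\theta$, nonnegative on $\mathcal N$, with

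$$
\mathbb E\,\bar V(\tau_\theta)\le18q\eta.
$$

The number of estimates and the remaining running time are $\operatorname{poly}(p,B,1/\eta)$.

### A.2 Proof of Proposition 6

**Every cut keeps a fixed cube.** Let $\mathcal Q=\theta^\circ+[0,2^{-B}/(4p)]^p$. This cube lies in the initial ball and survives every cut in step 1. Fix $\theta'\in\mathcal Q$. Then $\bar\theta'^\top\bar Z_t\le-\frac14$ for $-1\le t<\tau^\star$, and $\bar\theta'^\top\bar Z_t\ge\frac14$ for $\tau^\star\le t\le H$.

If $s=\tau_\theta\ne\tau^\star$, the indices $s-1$ and $s$ fall in the same one of these two ranges. Since $|\bar\theta'|\le q2^{B+1}$,

$$
\operatorname{sign}(s-\tau^\star)\,\bar\theta'^\top Y\ge\tfrac14\ge\gamma|\bar\theta'|.
$$

Let $e$ be the unit vector in the direction of $A^{-\top}\bar\theta'$. Dividing by $|A^{-\top}\bar\theta'|$ gives

$$
\operatorname{sign}(s-\tau^\star)\,e^\top AY\ge\gamma|A^\top e|
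\qquad\text{when }s\ne\tau^\star.
\tag{7}
$$

When $s=\tau^\star$, both $\bar D(s)$ and $\bar V(s)$ vanish. Assumption 1(ii), inequality (7), and $|e^\top AY|\le\nu_A$ now give

$$
\begin{aligned}
e^\top g
&=\mathbb E\Big[|\bar D(s)|\,\frac{|e^\top AY|}{\nu_A}\Big]
\ge\mathbb E\Big[|\bar V(s)|\,\frac{(e^\top AY)^2}{\nu_A^2}\Big]\\
&\ge\tfrac12\,\mathbb E\big[|\bar V(s)|\,e^\top\Sigma_Ae\big]
\ge\tfrac12\,e^\top Me.
\end{aligned}
\tag{8}
$$

A cut in step 2 occurs only if $M\succ2\eta I$, in which case $e^\top g>\eta$. The vector $g$ is orthogonal to $A^{-\top}\bar\theta$, so the projection does not increase $|\widehat g-g|$. Hence $e^\top\widehat g>0$. The cut passes through $\theta$ and keeps $\theta'$ strictly.

**A center without a cut is accurate.** Suppose all $J$ rescalings occur at $\theta$. Write $\bar V=\bar V(\tau_\theta)$ and $\mu=\mathbb E\bar V$. We may assume $\mu>0$. Consider

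$$
\Phi(A)=\mathbb E[\bar V\log\nu_A^2].
$$

Normalize $v$ to unit length. One rescaling multiplies $\nu_A^2$ by $1+\kappa v^\top\Sigma_Av$, where $\kappa=2\eta+\eta^2\le3\eta$. Also $v^\top Mv\le4\eta$. Since $|\log(1+z)-z|\le z^2/2$ for $z\ge0$, the increase in $\Phi$ is at most

$$
\kappa\,v^\top Mv+\kappa^2/2\le17\eta^2.
\tag{9}
$$

For a lower bound, write

$$
\log\nu_A^2=\log(\gamma^2\|A\|_F^2)+\log\Big(1+\frac{|AY|^2}{\gamma^2\|A\|_F^2}\Big).
$$

The last term lies in $[0,\Lambda]$ for every $A$, because $|Y|^2\le q4^B$. This uniform bound is what permits $\bar V$ to take both signs.

The final matrix $A_J$ has determinant $(1+\eta)^J$. By the arithmetic–geometric mean inequality,

$$
\|A_J\|_F^2/q\ge(1+\eta)^{2J/q}\ge\exp(J\eta/q).
$$

Together with (9), this yields

$$
\mu J\eta/q-\Lambda\le\Phi(A_J)-\Phi(I)\le17J\eta^2.
$$

Since $\Lambda\le J\eta^2$, we obtain $\mu\le18q\eta$.

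**Running time.** We use the rounded ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1 and its proof). Started from a ball of radius $R\ge1$, it retains every point of the ball that satisfies all cuts. It reaches volume below $v_0<1$ after $O(p^2\log(2R)+p\log(1/v_0))$ cuts, using numbers of polynomial length. Since $\mathcal Q$ survives, only polynomially many cuts can occur.

Symmetric Gaussian elimination tests $\widehat M\succ3\eta I$ and otherwise returns a rational $v$ of length $\operatorname{poly}(q,\log(1/\eta))$. Each $A$ is a product of at most $J$ matrices built from such vectors, so it too has polynomial length. ∎

### A.3 Uniform accuracy of sample averages

Let $D(s),V(s)\in[-1,1]$ be fixed statistics of a record. Consider the functions

$$
D(\tau_\theta)\,e^\top AY/\nu_A,\qquad
V(\tau_\theta)\,e^\top\Sigma_Ae,\qquad
V(\tau_\theta),
\tag{10}
$$

indexed by $\theta$, invertible $A$, and unit vectors $e$. All take values in $[-1,1]$. Split into cases according to $\tau_\theta$, clear denominators, and square to remove $\nu_A$. Each subgraph is then described by $O(H)$ polynomial inequalities of bounded degree in $O(p^2)$ parameters.

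A class defined by a Boolean formula in $r$ polynomial inequalities of degree at most $d$, with $k$ real parameters, has VC dimension $O(k\log(2dr))$ (Goldberg & Jerrum, 1995). Here this is $O(p^2\log(2H))$.

For a $[-1,1]$-valued class of VC-subgraph dimension $d_0$, all sample averages are within $C\sqrt{(d_0+\log(1/\delta))/n}$ of their means with probability at least $1-\delta$. This follows from van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1) and the bounded-differences inequality. Replacing $\rho n$ records changes any average by at most $2\rho$.

Hence all averages of (10), rounded to accuracy $1/(qn)$, have error at most $C\varepsilon_n+2\rho$. Taking the supremum over $e$ gives the same bound for the vector and matrix estimates. The bound is uniform, so it covers the adaptive choices of Algorithm 1.

### A.4 Proof of Theorem 1

Define

$$
\begin{aligned}
F_s&=\mathbb P(U<s\mid\omega)-\mathbb P(U<\tau^\star\mid\omega),\\
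G_s&=\mathbb P(L>s\mid\omega)-\mathbb P(L>\tau^\star\mid\omega).
\end{aligned}
$$

For $s>\tau^\star$ we have $F_s\ge0\ge G_s$, and for $s<\tau^\star$ the signs are reversed. Thus $\bar D(s)=(F_s-G_s)/2$ and $\bar V(s)=(F_s+G_s)/2$ satisfy Assumption 1(ii). Moreover,

$$
2\,\mathbb E\bar V(\tau_\theta)=\operatorname{Miss}(\theta)-\operatorname{Miss}(\theta^\star).
$$

Run Algorithm 1 with sample averages based on (3), for every $(a,b)$ on a grid of mesh $1/n$ and every dyadic $\eta\in[1/n,1]$. Abort a run if it produces a degenerate cut or exceeds the time bound of Proposition 6. Among the returned rules and $\theta=0$, choose one with the smallest empirical miss rate.

Consider the grid point nearest to a minimizer in (2). For every $s$, the conditional means of $D(s)$ and $V(s)$ differ from $\bar D(s)$ and $\bar V(s)$ by at most

$$
\tfrac12\big|\mathbb P(U<\tau^\star\mid\omega)-a\big|
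+\tfrac12\big|\mathbb P(L>\tau^\star\mid\omega)-b\big|.
$$

This has expectation at most $\Delta/2+1/n$. By Section A.3, the estimates have accuracy $\eta_0=C\varepsilon_n+2\rho+\Delta$.

If $\eta_0>1$, then (4) is trivial. Otherwise some run uses $\eta\in[\eta_0,2\eta_0]$ and returns a rule with excess miss rate at most $72q\eta_0$. The final selection loses at most $2(C\varepsilon_n+2\rho)$, again by Section A.3. ∎

### A.5 Proof of Theorem 2

Condition (5) implies $|c_1|\le3H$ and $|c_2|\le4H^2$. Use

$$
D(s)=\frac{s+c_1-T}{6H},\qquad
V(s)=\frac{(s+c_1-T)^2-W-c_2}{40H^2}.
$$

Both lie in $[-1,1]$. Their conditional means are $(s-\tau^\star)/(6H)$ and $(s-\tau^\star)^2/(40H^2)$, which satisfy Assumption 1(ii).

Search over $c_1$ and $c_2$ on grids of mesh $H/n$ and $H^2/n$, and over $\eta$ as before. The nearest grid point changes the statistics by $O(1/n)$. One run therefore returns a rule with

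$$
\mathbb E(\tau_\theta-\tau^\star)^2\le CH^2p(\varepsilon_n+\rho).
$$

Select the candidate that minimizes the empirical variance of $T-\tau_\theta$. By (5),

$$
\operatorname{Var}(T-\tau_\theta)=\operatorname{Var}(\tau^\star-\tau_\theta)+\mathbb E\operatorname{Var}(T\mid\omega).
$$

The last term does not depend on $\theta$. Section A.3, applied to the first two moments of $T-\tau_\theta$, bounds the selection loss by $CH^2(\varepsilon_n+\rho)$. ∎

## Appendix B: The Dichotomy and Lower Bounds

### B.1 Proof of Theorem 3(a)

The rows are distinct, so some rational function $f$ of the label has distinct means under $K_0,\dots,K_H$. List the means as $\mu_0<\dots<\mu_H$, and let $\pi(j)$ be the rank of row $j$. We first learn $\pi(\tau^\star)$.

**Statistics.** By strict separation from the convex hull of the other rows, there is a rational function $f_r$ with mean zero under the row of rank $r$ and positive mean under every other row. Take $D(r)=c(\mu_r-f)$ and $V(r)=c'f_r$. Choose $c>0$ and then $c'>0$ small enough, depending only on $K$. The statistics then lie in $[-1,1]$, and their conditional means satisfy Assumption 1(ii) for $\pi(\tau^\star)$. Also $\bar V(r)\ge c''>0$ whenever $r\ne\pi(\tau^\star)$.

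**Reordering the steps.** For $0\le r<H$, let $\mathcal C_r=\{j:\pi(j)\le r\}$. Let $\partial_r$ be the nonempty set of $t<H$ for which exactly one of $t,t+1$ belongs to $\mathcal C_r$. The product

$$
\prod_{t\in\partial_r}2\theta^{\circ\top}Z_t
=\Big\langle(2\theta^\circ)^{\otimes|\partial_r|},\ \bigotimes_{t\in\partial_r}Z_t\Big\rangle
$$

has absolute value at least one. Its negative factors are those with $t<\tau^\star$. It is therefore positive exactly when $0$ and $\tau^\star$ are both inside or both outside $\mathcal C_r$.

Negate the data tensor if $0\notin\mathcal C_r$, and give each $r$ its own block of coordinates. The resulting vectors satisfy Assumption 1(i) for $\pi(\tau^\star)$, with $\mathcal N=\varnothing$, dimension at most $Hp^H$, and polynomial bit length.

Entrywise statistical queries supply the estimates in Proposition 6. For any $\varepsilon'>0$, we thus obtain in time $\operatorname{poly}(p,B,1/\varepsilon')$ a predictor $\widetilde\tau$ with $\mathbb P(\widetilde\tau\ne\tau^\star)\le\varepsilon'$.

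**Returning to an online rule.** The predictor $\widetilde\tau$ may use the whole episode. Run Algorithm 1 again in the original coordinates, with $D(s)=\operatorname{sign}(s-\widetilde\tau)$ and $V(s)=\mathbb I\{s\ne\widetilde\tau\}$. Replacing $\widetilde\tau$ by $\tau^\star$ gives functions that satisfy Assumption 1(ii), and changes $g$ and $M$ by at most $2\varepsilon'$. Take a dyadic $\eta\in[\varepsilon/(36q),\varepsilon/(18q)]$ and $\varepsilon'=\eta/4$. Proposition 6 then gives a rule (1) with error at most $\varepsilon$. ∎

### B.2 Proof of Theorem 3(b)

Write $K_s=\sum_{i\ne s}\lambda_iK_i$ for a probability vector $\lambda$. Put $N=\binom mk\ge m^{k/2}$ and $\ell=\lfloor N^{1/4}\rfloor$. We construct one instance for each $k$-subset $S\subset\{1,\dots,m\}$.

**The instance.** Start with independent uniform pairs $(z_j,y_j)\in\{0,\dots,\ell-1\}\times\{0,1\}$ for $j\le m$. Condition on

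$$
\sum_{j\in S}z_j\equiv0\pmod\ell.
$$

The sum now takes at most $k$ values. Let $\sigma$ be a most likely one, chosen to be the same for all $S$. Condition further on

$$
\sum_{j\in S}y_j\equiv\mathbb I\Big\{\sum_{j\in S}z_j\ne\sigma\Big\}\pmod2.
$$

The two conditions together have probability $1/(2\ell)$. They determine any one pair in $S$ uniquely from the others. After any one pair in $S$ is deleted, the remaining pairs are therefore independent and uniform.

Let $\mathcal E=\{y_j=0\text{ for all }j\in S\}$. On $\mathcal E$ we have $\sum_{j\in S}z_j=\sigma$, and

$$
\alpha:=\mathbb P(\mathcal E)\ge2^{1-k}/k.
$$

On $\mathcal E$, draw $i\sim\lambda$ and subtract $i$ from $z_{j_0}$, where $j_0=\min S$. Off $\mathcal E$, set $i=s$ and change nothing. Draw the label from $K_i$. Let $P_S$ be the resulting law of $(z,y,\text{label})$.

Put $\Gamma=k\ell+H$, and define nonnegative diagnostics

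$$
u_0(t)=1,\qquad
u_j(t)=\big(z_j+H+\Gamma(1-y_j)\big)\mathbb I\{t=0\}+2\Gamma y_j\mathbb I\{t=s\}.
$$

This map does not depend on $S$, and it has $B=O(k\log m)$. Give weight one to the diagnostics in $\{0\}\cup S$ and weight zero to the others. With the constant threshold $\sigma+1+k(H+\Gamma)$, risk minus threshold equals

$$
t+\sum_{j\in S}z_j-\sigma+\Gamma\big(2\mathbb I\{t\ge s\}-1\big)\sum_{j\in S}y_j.
$$

On $\mathcal E$ this is $t-i$. Off $\mathcal E$, the last term determines its sign. Hence $\tau^\star=i$ in both cases, and the label has law $K_{\tau^\star}$ as required. We let the learner query $(z,y,\text{label})$ directly, which can only help it.

**Proper marginals are almost uninformative.** Let $P_0$ make all pairs uniform and the label independent of them, with law $K_s$. Let $P'_S$ be $P_S$ with $z_{j_0}$ reduced modulo $\ell$. The total variation distance between $P_S$ and $P'_S$ is at most $H/\ell$. Because $\sum_i\lambda_iK_i=K_s$, the density $\varphi_S=dP'_S/dP_0$ exists and is at most $2\ell$. It depends only on the label and the pairs in $S$.

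For $T\subseteq S$, let $\varphi_{S,T}$ be the conditional expectation of $\varphi_S$ under $P_0$, given the label and the pairs in $T$. We claim that

$$
\|\varphi_{S,T}-1\|_1\le2^{2-k}H/\ell\qquad(T\subsetneq S).
\tag{11}
$$

Marginalizing does not increase $L^1$ distance, so it suffices to take $T=S\setminus\{j_1\}$. Without the subtraction, this marginal would agree exactly with that of $P_0$. If $j_1=j_0$, the subtraction is invisible.

Otherwise, before the subtraction, $\mathcal E$ puts mass $(2\ell)^{1-k}$ on each point with $y_T=0$ and $0\le\sigma-\sum_{j\in T}z_j<\ell$. Each of the $\ell^{k-2}$ lines in direction $j_0$ meets this set in an interval. A cyclic shift by $i\le H$ changes at most $2H$ points of each line. Averaging over $i$ and the label proves (11).

**One query distinguishes few instances.** Let $E_j$ average over the $j$th pair under $P_0$, and set

$$
\psi_S=\prod_{j\in S}(I-E_j)\varphi_S
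=\sum_{T\subseteq S}(-1)^{k-|T|}(\varphi_{S,T}-1).
$$

By (11), $\|\varphi_S-1-\psi_S\|_1\le4H/\ell$. As $\psi_S$ is an orthogonal projection of $\varphi_S$, we have $\|\psi_S\|_2^2\le2\ell$.

The functions $\psi_S$ are pairwise orthogonal. Indeed, if $j\in S\setminus S'$, then $E_j\psi_S=0$, while $\psi_{S'}$ does not depend on the $j$th pair. For any query $f$, Bessel's inequality gives $\sum_S\langle f,\psi_S\rangle^2\le2\ell$. Thus, for all but $2\ell^3$ sets $S$,

$$
|P_Sf-P_0f|\le\frac{2H}\ell+\frac{4H}\ell+\frac1\ell\le\frac{7H}\ell.
\tag{12}
$$

For large $m$, uniformly in the permitted $k$, we have $7H/\ell\le m^{-k/10}$ and $4^{-k}+7H/\ell<\alpha/4$.

**The output fits few instances.** Fix the learner's random seed, and answer its $Q$ queries with their $P_0$-expectations. Let $h$ be its output. Add the $m$ queries $f_j=y_j\mathbb I\{h\ne s\}$. For all but $2\ell^3(Q+m)$ sets $S$, inequality (12) holds for all these queries. For such an $S$, the oracle that returns the $P_0$-expectation whenever it is valid produces exactly this run.

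Suppose that $P_S(h\ne\tau^\star)\le4^{-k}$ for such an $S$. Since $\{\tau^\star\ne s\}=\mathcal E$,

$$
\Big|P_0f_j-\frac\alpha2\mathbb I\{j\notin S\}\Big|\le4^{-k}+\frac{7H}\ell<\frac\alpha4.
$$

Hence $S=\{j:P_0f_j<\alpha/4\}$, so at most one such set exists. Averaging over the seed and over $S$ gives

$$
2N/3\le2\ell^3(Q+m)+1.
$$

Therefore $Q\ge m^{k/8}/4-m\ge m^{k/10}$ for large $m$. ∎

### B.3 Proof of Proposition 5

We embed the parity problem (Kearns, 1998). Let $y$ be uniform on $\{0,1\}^m$. For $S\subseteq\{1,\dots,m\}$, use threshold zero and the score

$$
R(t)=-\Big(\sum_{j\in S}y_j-2t-1\Big)^2.
$$

This is linear in the nonnegative weights $w_{ij}=\mathbb I\{i,j\in S\}$ and one further weight equal to 1. Its coefficients are integers of size $O(m^2)$ that do not depend on $S$. Take their increments as the diagnostics.

Then $\tau^\star<H$ exactly when $\chi_S(y)=(-1)^{\sum_{j\in S}y_j}$ equals $-1$. The teacher reports $[0,H-1]$ in that case and $[H,H]$ otherwise.

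Every query has the form $f_0(y)+\chi_S(y)f_1(y)$ with $|f_1|\le1$. By Parseval's identity, the answer $\mathbb Ef_0$ is valid for all but $2^{2m/3}$ sets $S$. An output with miss rate at most $1/3$ gives a sign function whose correlation with $\chi_S$ is at least $1/3$. A fixed output can do this for at most nine sets. Averaging as above gives $\frac23\,2^m\le Q\,2^{2m/3}+9$, so $Q=\Omega(2^{m/3})$. ∎
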